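# Sequence submodularity without full extendability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardini, Fagnani and Piacentini proved that greedy insertion achieves a fraction $1-1/e$ of the optimum of a monotonic submodular sequence function, provided that the feasible sequences form a *fully extendable* set. This hypothesis excludes the basic problem of selecting distinct items and ordering them freely. We remove it for that problem and show that the outcome is governed by one constant $\rho$, the worst-case fraction of the value of a sequence that survives a random shuffle. We prove that $0.5001<\rho<1-1/e$. For every length bound, a shuffled greedy algorithm exceeds by an absolute constant the factor $1/2$ given by earlier methods, and it retains the factor $1-1/e$ in the fully extendable case. For ranking all the items, $\rho$ is the optimal approximation factor: a random ordering attains it, and any constant improvement takes exponentially many queries.

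*Keywords:* sequence submodularity, greedy algorithms, random orderings, query complexity

## 1. Introduction

A recommender system does not list a movie twice, and a scheduler does not run a job twice. In both cases the order of the chosen items affects the reward, and finding a good order is part of the problem. When the reward has diminishing returns, one would like a guarantee comparable to the classical one for set functions.

The main theorem of Bernardini, Fagnani and Piacentini [1, Theorem 1] gives the factor $1-1/e$ on fully extendable sets of sequences. In such a set, any two feasible sequences have a feasible common supersequence. The constant cannot be increased with polynomially many queries, because set functions are a special case [3]. The hypothesis, however, is restrictive: it allows repetitions to be forbidden only if the order of the items is fixed in advance. In particular, it fails for the set of all sequences of distinct items [1, Example 6].

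In this paper, we keep the monotonicity and submodularity conditions of [1] and impose them only on sequences of distinct items. This setting contains the fully extendable one (Remark 1). To our knowledge, the best constant available for it is $1/2$, through $k$-submodular maximization. Let $\rho$ be the largest constant such that shuffling any sequence preserves, in expectation, a fraction $\rho$ of its value. We prove the following.

- For every length bound and every $\varepsilon>0$, a polynomial-time algorithm achieves the factor
$$\frac12+\frac{e-2}{3e-4}\Big(\rho-\frac12\Big)-\varepsilon .$$
- We have $0.5001<\rho<1-1/e$. In particular, the factor above exceeds $0.50001$ for small $\varepsilon$.
- No algorithm with subexponentially many queries achieves $\rho+\varepsilon$. Thus $\rho$ is exactly the optimal factor for ranking all the items, and no efficient algorithm carries the factor $1-1/e$ over to this setting.

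The proved margin over $1/2$ is small, and we do not determine the numerical value of $\rho$. The results do show that neither $1/2$ nor $1-1/e$ is the approximation threshold.

Section 2 reviews related work and Section 3 states the problem. Section 4 gives two lemmas on random orderings. Section 5 presents the algorithm (Theorem 1 and Corollary 1). Section 6 bounds $\rho$ from both sides (Theorems 2 and 3), and Section 7 proves the query lower bound (Theorem 4). Section 8 concludes.

## 2. Related work

Streeter and Golovin [4] and Alaei et al. [5] extended the greedy analysis for set functions [2] to sequences, and Zhang et al. [6] gave bounds in terms of curvature. These analyses concatenate the current solution with an optimal one, which may repeat items. Bernardini et al. [1] replace concatenation by a common supersequence, and Qian et al. [7] match their guarantee with an evolutionary algorithm.

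Sallam et al. [8] consider distinct items and let concatenation discard repetitions. Their exact backward monotonicity condition, applied to two orderings of one set, forces the two values to be equal. Asadpour et al. [9] obtain $1-1/e$ for rankings whose value is a sum of submodular set functions of the prefixes. Kleinberg et al. [10] obtain $1/2$ for ordered-submodular functions, which are defined by a different inequality.

The closest results concern $k$-submodular functions [11]. Assigning each selected item to one of $k$ slots, where $k$ is the length bound, makes our objective monotone $k$-submodular. The algorithm of Ohsaka and Yoshida [12] then gives $1/2$, and that of Iwata et al. [13] gives $k/(2k-1)$ when all items are selected. The latter factor is optimal for $k$-submodular functions [14], so this reduction cannot give a constant above $1/2$.

Guruswami et al. [15] showed, under the Unique Games Conjecture, that a random ordering is optimal for every ordering constraint satisfaction problem of bounded arity. Theorem 4 is an unconditional analogue for value queries. Its proof follows the symmetry gap method of Vondrák [16], including the slowly varying cutoff and the concave correction. The additional work lies in hiding information carried by the order.

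Among our other tools, Lemma 1 is an averaged form of the exchange argument of [11,12], and Lemma 2 is a Lindeberg-type replacement identity. Lemma 3 uses the standard Ramsey construction of order-invariant (spreadable) objects; see [17] for this notion.

## 3. Problem statement

Let $\Omega$ be a finite set and $\mathbb H^d(\Omega)$ the set of sequences of distinct elements of $\Omega$. We write $Q\le S$ if $Q$ is a subsequence of $S$, use $\perp$ for concatenation, and write $S-\sigma$ for $S$ with $\sigma$ deleted. In set operations, a sequence stands for its set of elements. For distinct $\sigma,\tau\in S$, put
$$\Delta_\sigma J(S)=J(S)-J(S-\sigma),\qquad \Delta_{\sigma\tau}J(S)=\Delta_\sigma J(S)-\Delta_\sigma J(S-\tau).$$

**Definition 1.** A function $J:\mathbb H^d(\Omega)\to\mathbb R$ is **admissible** if $J(\varnothing)=0$ and, for all $S$ and all distinct $\sigma,\tau\in S$,
$$\Delta_\sigma J(S)\ge0,\qquad \Delta_{\sigma\tau}J(S)\le0. \tag{1}$$
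The first inequality is also required when $|S|=1$.

These are the inequalities of [1, Definitions 5 and 6], imposed on $\mathbb H^d(\Omega)$. Equivalently, every fixed ordering of $\Omega$ turns $J$ into a normalized monotonic submodular set function.

Given value queries to an admissible $J$ and an integer $1\le T\le|\Omega|$, we want to maximize $J$ over the sequences of length $T$.

**Remark 1.** Sequences in free order with at most $n_\sigma$ occurrences of each $\sigma$ are covered by making $\min\{n_\sigma,T\}$ copies of $\sigma$.

Fully extendable sets are covered too. In such a set, the finitely many sequences of length at most $T$ are subsequences of a single feasible sequence $U$, and all subsequences of $U$ are feasible. Take the positions of $U$ as the ground set, and evaluate any sequence of positions by reading them in the order of $U$. A normalized instance of [1, Theorem 1] then becomes an admissible function that is *permutation invariant*. For the ordered sets of [1, Example 5], at most $T|\Omega|$ positions are needed.

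### 3.1. Running example

Items $1$ and $2$ are two episodes of a series, and item $3$ is a companion documentary. Each is worth one unit, but the documentary is worthless to a viewer who is shown the episodes in the wrong order:
$$J(S)=|S|-\mathbb 1[\,2\text{ precedes }1\text{ in }S,\text{ and }3\in S\,].$$
Each fixed ordering gives the set function $|A|$ or $\min\{|A|,2\}$, so $J$ is admissible.

For $T=3$, greedy insertion may build $(1)$ and then $(2,1)$, and finish with value $2$ instead of $3$. The ratio $2/3$ is below the bound $1-(1-1/T)^T=19/27$ that the proof in [1] gives on fully extendable sets.

## 4. Preliminary results on random orderings

For $A\subseteq\Omega$, let $F(A)$ be the expected value of $J$ on a uniformly random ordering of $A$. It is the average of the set functions induced by the orderings of $\Omega$, so it is monotonic and submodular.

**Definition 2.** Let $\rho_n$ be the largest number such that $F(O)\ge\rho_nJ(O)$ for every admissible $J$ and every sequence $O$ of length at most $n$. The **shuffle constant** is $\rho=\inf_n\rho_n$.

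The value $\rho_n$ is attained. Indeed, we may restrict $J$ to the elements of $O$ and normalize $J(O)=1$. Then $0\le J\le n$, so the functions in question form a compact set.

We generate random sequences by giving elements positions in $[0,1]$ and reading them from left to right.

**Lemma 1.** *Let $a_1,\dots,a_i$ be distinct elements, $A_j=\{a_1,\dots,a_j\}$ and $\gamma_j=F(A_j)-F(A_{j-1})$. For every $O\in\mathbb H^d(\Omega)$,*
$$J(O)\le F(A_i)+\sum_{j\le i:\ a_j\in O}\gamma_j+\sum_{\sigma\in O\setminus A_i}\big[F(A_i\cup\{\sigma\})-F(A_i)\big]. \tag{2}$$
*In particular, $F(O)\ge J(O)/2$.*

**Proof.** Give $a_1,\dots,a_i$ independent uniform positions, and let $u$ be a further independent uniform position. Let $W_j$ consist of the elements of $A_j$ at their positions, together with the elements of $O\setminus A_j$ at $u$ in the order of $O$. Then $W_0=O$.

To pass from $W_{j-1}$ to $W_j$, delete $a_j$ from the block at $u$ if $a_j\in O$, and then insert it at its own position. The insertion does not decrease $J$. By submodularity, the deletion loses at most the gain from inserting $a_j$ at $u$ into $A_{j-1}$ alone. That gain has expectation $\gamma_j$.

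Finally, submodularity bounds $\mathbb E J(W_i)$ by $F(A_i)$ plus the last sum in (2). This proves (2). Taking $A_i=O$ gives the last claim. □

A *law* is a measure $\mu$ on $[0,1]$ of mass at most one. An element with law $\mu$ is placed according to $\mu$, and is absent with the remaining probability. Take $\Omega=\{1,\dots,n\}$. Elements at the same position are listed in increasing order, unless that position has been declared *reversed*, in which case they are listed in decreasing order.

Let $\Phi(\mu)$ be the expected value of $J$ when all elements independently have law $\mu$. Let $m_\sigma(\mu,p,\nu)$ be the expected gain from inserting $\sigma$ at position $p$ when, independently, the elements smaller than $\sigma$ have law $\mu$ and the larger ones have law $\nu$. Put $m=\sum_\sigma m_\sigma$.

**Lemma 2.** *For any fixed choice of reversed positions:*

1. *if $\mu'\le\mu$ and $\nu'\le\nu$, then $0\le m(\mu,p,\nu)\le m(\mu',p,\nu')$;*
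2. *for all laws $\mu,\nu$,*
$$\Phi(\mu)-\Phi(\nu)=\int m(\mu,p,\nu)\,(\mu-\nu)(dp). \tag{3}$$

**Proof.** A placement with the smaller laws is obtained by randomly deleting elements from a placement with the larger laws. Hence (1) gives the first claim.

For the second, change the laws of $1,2,\dots,n$ from $\nu$ to $\mu$, one element at a time. The change at $\sigma$ alters the expectation by $\int m_\sigma(\mu,p,\nu)(\mu-\nu)(dp)$. □

## 5. A shuffled greedy algorithm

The algorithm postpones all decisions about order. Starting from $A_0=\varnothing$, it proceeds as follows.

- For $i=1,\dots,T$, choose $a_i\notin A_{i-1}$ maximizing $F(A_{i-1}\cup\{a_i\})$, and put $A_i=A_{i-1}\cup\{a_i\}$.
- Output a uniformly random ordering of $A_T$.

Its expected value is $F(A_T)$, which equals $5/2$ in the running example.

**Theorem 1.** *Let $J$ be admissible and let $O$ be an optimal sequence of length $T$. Then*
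$$F(A_T)\ge\max\left\{\Big(1-\frac1e\Big)F(O),\ \ \frac{J(O)}2+\frac{e-2}{3e-4}\Big(F(O)-\frac{J(O)}2\Big)\right\}. \tag{4}$$

On the fully extendable instances of Remark 1 we have $F(O)=J(O)$, so (4) recovers the bound of [1, Theorem 1].

**Proof.** The first bound is the classical guarantee of the greedy algorithm for the monotonic submodular set function $F$ [2].

For the second, note that the gains $\gamma_i=F(A_i)-F(A_{i-1})$ are non-increasing, and put $k=|O\setminus A_T|$. If $k=0$, then $F(A_T)=F(O)\ge J(O)/2$ and the bound follows. Assume $k\ge1$ and put $f_0=F(A_{T-k})$. By submodularity,
$$F(O)\le F(A_T)+k\gamma_T\le 2F(A_T)-f_0. \tag{5}$$
If $f_0>J(O)/2$, this gives the second bound even with $1/2$ in place of $(e-2)/(3e-4)$. So assume $f_0\le J(O)/2$.

Fix $T-k\le i<T$ and let $b=|A_i\cap O|\le T-k$. The first sum in (2) is at most $\gamma_1+\dots+\gamma_b$, and the second is at most $(T-b)\gamma_{i+1}$. Since $\gamma_{i+1}\le\gamma_j$ for $j\le T-k$, we obtain
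$$J(O)-f_0-F(A_i)\le k\gamma_{i+1}.$$
Write $r_i$ for the left-hand side. Then $r_{i+1}\le(1-1/k)r_i$ and $r_{T-k}=J(O)-2f_0\ge0$, so $r_T\le r_{T-k}/e$. That is,
$$F(A_T)\ge(1-1/e)J(O)-(1-2/e)f_0 .$$
Eliminating $f_0$ by (5) gives $(3e-4)F(A_T)\ge(e-1)J(O)+(e-2)F(O)$, which is the second bound. □

**Corollary 1.** *For every $\varepsilon>0$, a randomized algorithm running in time polynomial in $|\Omega|$ and $1/\varepsilon$ returns a sequence of length $T$ with expected value at least*
$$\Big(\frac12+\frac{e-2}{3e-4}\Big(\rho-\frac12\Big)-\varepsilon\Big)J(O).$$

**Proof.** Draw $K$ independent uniform orderings of $\Omega$, and let $\hat F$ be the average of the induced set functions. It is monotonic and submodular. Put $\eta=\varepsilon/(6T)$. By Hoeffding's inequality [18] and a union bound, a polynomial $K$ ensures, with probability at least $1-\varepsilon/2$, that $|\hat F(A)-F(A)|\le\eta J(O)$ for all $|A|\le T$.

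On this event, both (2) for $i<T$ and the inequality $F(O)\ge\rho J(O)$ hold for $\hat F$, with $J(O)$ replaced by $(1-(2T+1)\eta)J(O)$. The proof of Theorem 1 therefore applies to the greedy algorithm on $\hat F$. Return the best of the $K$ induced orderings of $A_T$, whose value is at least $\hat F(A_T)$. □

## 6. A detailed analysis of the shuffle constant

### 6.1. The shuffle constant exceeds one half

The key step (Step 3 below) uses an increasing block followed by a decreasing block. A new largest element lands in the same place whichever of the two blocks it joins. This identity is lost when positions are treated as unrelated labels, as in the reduction to $k$-submodular functions.

**Theorem 2.** $\rho\ge 7168/14333>0.5001$.

**Proof.** Fix $n$ and an admissible $J$ attaining $\rho_n$, with $\Omega=O$, $O$ increasing and $J(O)=1$. Put $\kappa=(1-\rho_n)/\rho_n$. Since $\rho_n=1/(1+\kappa)$, it suffices to derive a contradiction from
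$$\kappa>1-\frac3{7168}. \tag{6}$$
Let $\lambda$ be Lebesgue measure on $[0,1]$ and $\delta_u$ the unit mass at $u\in(0,1)$. Define
$$\mu_z=z\lambda+(1-z)\delta_u,\qquad f(z)=\Phi(z\lambda),\qquad g_u(z)=\Phi(\mu_z),\qquad M_z(u)=m(0,u,z\lambda),$$
and put $g(z)=\int_0^1g_u(z)\,du$. Note that $f(1)=\rho_n$ and that $g$ is a polynomial with $g(0)=1$.

*Step 1: a lower bound on $g$.* Apply Lemma 2 to the pairs $(0,z\lambda)$ and $(\delta_u,\mu_z)$. This gives
$$z\int_0^1M_z(u)\,du=f(z),\qquad 1-g_u(z)\le zM_z(u). \tag{7}$$
In particular, $f\ge1-g$. For $z<z'\le 1$, the pairs $(\mu_z,\mu_{z'})$ and $(\mu_z,z\lambda)$ give
$$\frac{g_u(z)-g_u(z')}{z'-z}\le m(\mu_z,u,\mu_{z'})\le m(\mu_z,u,z\lambda)=\frac{g_u(z)-f(z)}{1-z}.$$
Integrate over $u$ and let $z'\downarrow z$. We get $-(1-z)g'\le g-f\le2g-1$. Hence $(2g-1)/(1-z)^2$ is non-decreasing, and
$$1-g(z)\le z-z^2/2. \tag{8}$$

*Step 2: the extremality of $J$.* Place all elements with law $z\lambda$, and let $P$ and $Q$ be the sequences to the left and to the right of $u$. On the absent elements, the function
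$$S\mapsto J(P\perp S\perp Q)-J(P\perp Q)$$
is admissible, so Definition 2 applies to it. If $S$ is a uniform ordering of the absent elements, then $P\perp S\perp Q$ is a uniform ordering of $\Omega$, by symmetry. If $S$ is their increasing ordering, its expected value is $g_u(z)$. Therefore
$$\rho_n=f(1)\ge f(z)+\rho_n\big(g_u(z)-f(z)\big),$$
which says that $\kappa f(z)\le1-g_u(z)$.

From now on, let $z=1/64$ and $\varphi=f(z)/z$. By (7) and (8),
$$M_z(u)\ge\kappa\varphi\ \text{ for all }u,\qquad \kappa\varphi\le1-z/2. \tag{9}$$
Together with (6), this gives $\varphi\le1$, that is, $f(z)\le z$.

*Step 3: a reversed block.* Put $a=7/8$ and $v=1/8$. We have $\Phi(a\delta_u)\ge a$, since each element is kept with probability $a$ and then contributes at least its gain over all its predecessors in $O$.

Fix $p>u$, declare $p$ reversed, and let $\mu=a\delta_u+v\delta_p$. Suppose that only elements smaller than $\sigma$ are present, all of them at $u$ or $p$. Inserting $\sigma$ at $u$ puts it last in the first block, and inserting it at $p$ puts it first in the second block. The resulting sequences are equal. Thus (3), applied to $(\mu,0)$, gives
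$$m(\mu,u,0)=m(\mu,p,0)=\Phi(\mu).$$
Now apply Lemma 2 to $(\mu,z\lambda)$:
$$\Phi(\mu)-f(z)\le a\,m(\mu,u,z\lambda)+v\,m(\mu,p,z\lambda)\le a\,\Phi(\mu)+v\,m(a\delta_u,p,z\lambda).$$
As $\Phi(\mu)\ge\Phi(a\delta_u)\ge a$, it follows that
$$m(a\delta_u,p,z\lambda)\ge a-z/v=3/4\qquad(p>u). \tag{10}$$
The left-hand side does not depend on whether $p$ is reversed, because almost surely no other element is placed there. So (10) holds for all $p>u$ with no position reversed.

*Step 4: conclusion.* Apply Lemma 2 to $(a\delta_u,z\lambda)$ and use (10):
$$aM_z(u)\ge\Phi(a\delta_u)-f(z)+z\int_0^1m(a\delta_u,p,z\lambda)\,dp\ge a-z+\tfrac34z(1-u).$$
Hence $M_z(u)\ge1-z(2+6u)/7$. By (9),
$$M_z(u)-\kappa\varphi\ge\max\Big\{0,\ \frac{z(3-12u)}{14}\Big\}.$$
Integrating over $u$ and using (7) gives $(1-\kappa)\varphi\ge3z/112=3/7168$. Since $0\le\varphi\le1$, this contradicts (6). □

### 6.2. The shuffle constant is smaller than $1-1/e$

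By linear programming duality, the inequality $F(O)\ge\rho J(O)$ is a nonnegative combination of the inequalities (1). We first make the multipliers invariant under increasing relabelings. We then show that no such multipliers exist if $\rho\ge1-1/e$.

An *arrangement* is a subset of $\mathbb Q$ with a linear order, which need not be the numerical one. The words "before" and "after" refer to this order. For a finite sequence $Q$, let $[Q]$ be the event that a sequence or arrangement contains $Q$ as a subsequence.

**Lemma 3.** *There are finite measures $\alpha_\sigma$ and $\beta_{\sigma\tau}$ on arrangements, for $\sigma<\tau$ in $\mathbb Q$, each concentrated on the arrangements containing its indices, with the following properties.*

1. *Every increasing bijection $h$ of $\mathbb Q$ carries $\alpha_\sigma$ to $\alpha_{h(\sigma)}$ and $\beta_{\sigma\tau}$ to $\beta_{h(\sigma)h(\tau)}$.*
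2. *For every nonempty finite sequence $Q$ of distinct rationals,*
$$\frac1{|Q|!}-\rho\,\mathbb 1[Q\text{ is increasing}]=\sum_{\sigma\in Q}\alpha_\sigma[Q]-\sum_{\sigma,\tau\in Q,\ \sigma<\tau}\beta_{\sigma\tau}[Q]. \tag{11}$$

*In particular, each $\alpha_\sigma$ has mass $1-\rho$.*

**Proof.** First let $O=(1,\dots,n)$. The linear form $F(O)-\rho J(O)$ is nonnegative on the cone of admissible functions. By Farkas' lemma, there are nonnegative weights such that, for every function $J$ with $J(\varnothing)=0$,
$$F(O)-\rho J(O)=\sum_\sigma\sum_{S\ni\sigma}\alpha_\sigma(S)\Delta_\sigma J(S)-\sum_{\sigma<\tau}\sum_{S\ni\sigma,\tau}\beta_{\sigma\tau}(S)\Delta_{\sigma\tau}J(S).$$
Taking $J(S)=\mathbb 1[Q\le S]$ gives (11) on $\{1,\dots,n\}$. The case $Q=(\sigma)$ shows that $\alpha_\sigma$ has mass $1-\rho$. Adding the cases $(\sigma,\tau)$ and $(\tau,\sigma)$ shows that $\beta_{\sigma\tau}$ has mass at most $1-\rho$.

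Fix $N$. Color each subset $X$ of size at most $N$ by the list of numbers $\alpha_\sigma[Q]$ and $\beta_{\sigma\tau}[Q]$, where $Q$ is an ordering of $X$ and $\sigma,\tau\in X$. The list is indexed through the increasing enumeration of $X$, and its entries are rounded to multiples of $1/N$. For large $n$, Ramsey's theorem gives a set $Y_N$ of size $N$ whose subsets of equal size have equal colors. Pass to a subsequence of $N\to\infty$ along which all entries converge.

Given a finite $X\subset\mathbb Q$, identify it increasingly with a subset of $Y_N$, and delete from each sequence the elements outside that subset. The images of $\alpha_\sigma$ and $\beta_{\sigma\tau}$, for $\sigma,\tau\in X$, are determined by their values on the events $[Q]$ with $Q$ containing the indices, through a triangular linear system. They therefore converge, and their limits do not depend on the identification.

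These limits are consistent as $X$ grows, are invariant under increasing relabelings, and satisfy (11). Kolmogorov's extension theorem completes the proof. □

**Theorem 3.** $\rho<1-1/e$.

**Proof.** Assume $\rho\ge1-1/e$, and take the measures of Lemma 3.

*Step 1: an alternating sum.* Fix rationals $0>a_1>a_2>\cdots$ and $0<b_1<b_2<\cdots$. For an arrangement containing $0$, let
$$K^-=\sup\{i\ge0:[(0,a_1,\dots,a_i)]\text{ occurs}\},\qquad K^+=\sup\{j\ge0:[(b_j,\dots,b_1,0)]\text{ occurs}\}.$$
For $0<t<1$ and $K\in\{0,1,\dots,\infty\}$, put $s_t(K)=\sum_{i=0}^K(-t)^i$. This number is nonnegative, and it is at least $1/2$ unless $K$ is an odd integer.

Multiply (11) for a decreasing sequence of length $k$ by $(-t)^{k-1}$, and sum over $k\ge1$. All series converge absolutely. The left-hand side is $(1-e^{-t})/t-\rho$. By invariance, the $\alpha$ terms add up to
$$\sum_{i,j\ge0}(-t)^{i+j}\alpha_0(K^-\ge i,\ K^+\ge j)=\int s_t(K^-)s_t(K^+)\,d\alpha_0 .$$

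For the $\beta$ terms, invariance lets us take the two indices to be $0$ and $1$. Fix also $1>c_1>c_2>\dots>0$ and $1<d_1<d_2<\cdots$. A decreasing sequence with $i$ elements below the indices, $j$ between them and $l$ above them corresponds to the event
$$[(0,a_1,\dots,a_i)]\cap[(1,c_1,\dots,c_j,0)]\cap[(d_l,\dots,d_1,1)].$$
Its coefficient is $-(-t)^{i+j+l+1}=t(-t)^{i+j+l}$. Each of the three families of events is nested. So the $\beta$ terms add up to $t$ times the integral of a product of three values of $s_t$, which is nonnegative. Consequently,
$$\frac{1-e^{-t}}t-\rho\ge\frac14\,\alpha_0(\text{neither }K^-\text{ nor }K^+\text{ is an odd integer}).$$
Letting $t\uparrow1$ shows that, $\alpha_0$-almost surely, $K^-$ or $K^+$ is an odd integer.

*Step 2: the support of $\alpha_\sigma$.* Define two events:

- $E_\sigma^-$: all rationals smaller than $\sigma$ are present, after $\sigma$, in increasing order;
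- $E_\sigma^+$: all rationals larger than $\sigma$ are present, before $\sigma$, in increasing order.

Consider the countable family of sequences $(a_i)=(y,x,x-1,x-2,\dots)$ with $x<y<0$. If $E_0^-$ fails, some member of this family has $K^-$ not an odd integer. Indeed, if some $y<0$ is absent or before $0$, a member starting with $y$ has $K^-=0$. Otherwise $[(0,y,x)]$ occurs for some $x<y<0$, and the corresponding member has $K^-\ge2$. If this value is odd, dropping the first term gives a member for which $K^-$ is smaller by exactly one.

The symmetric statement holds for $E_0^+$ and $K^+$. Applying Step 1 to the countably many pairs of sequences, and then using invariance, we conclude that $\alpha_\sigma$ is concentrated on $E_\sigma^-\cup E_\sigma^+$.

Moreover, for $x<y<\sigma<w$, the event $E_\sigma^-\cap[(x,w,y)]$ has $\alpha_\sigma$-measure zero. To see this, fix $\sigma$ and $w$ and let $[x,y]$ range over infinitely many disjoint intervals. The resulting events are disjoint and, by invariance, have equal measure.

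Thus, almost surely on $E_\sigma^-$, the elements smaller than $\sigma$ form an uninterrupted increasing block. Symmetrically, the same holds on $E_\sigma^+$ for the elements larger than $\sigma$.

*Step 3: counting.* Let $\mathcal T$ be the set of orderings of $\{1,\dots,8\}$ in which $1$ is not immediately followed by $2$ and $7$ is not immediately followed by $8$. Then $|\mathcal T|/8!\ge1-2/8$, and no member of $\mathcal T$ is increasing. Let $B$ be the disjoint union of the events $[Q]$ for $Q\in\mathcal T$. Summing (11) over $\mathcal T$ gives
$$\frac34\le\sum_{\sigma=1}^8\alpha_\sigma(B).$$
By Step 2, $\alpha_\sigma(B\cap E_\sigma^-)=0$ for $\sigma\ge3$, and $\alpha_\sigma(B\cap E_\sigma^+)=0$ for $\sigma\le6$. Hence the sum is at most
$$2\alpha_0(E_0^-\setminus E_0^+)+2\alpha_0(E_0^+\setminus E_0^-)\le2(1-\rho)\le\frac2e<\frac34,$$
a contradiction. □

## 7. Optimality of the random ordering

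When $T=|\Omega|$, a uniformly random ordering achieves the factor $\rho$ without any query. We now show that this is optimal.

**Theorem 4.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $N$. For every randomized algorithm making at most $e^{cN}$ queries, there is an admissible function with $T=|\Omega|=N$ on which the expected value of the output is at most $\rho+\varepsilon$ times the optimum.*

**Proof.** We may assume $\varepsilon<1$, and we prove the statement with $4\varepsilon$ in place of $\varepsilon$.

*Step 1: a cyclically symmetric function.* Choose an admissible $J$ on $\{1,\dots,n\}$ with $J(1,\dots,n)=1$ and with average at most $\rho+\varepsilon$ over all orderings. Fix an integer $q\ge n/\varepsilon$. For $S\in\mathbb H^d(\mathbb Z_q)$, let $S^{(i)}$ be obtained by subtracting $i$ from each element and keeping the results that lie in $\{1,\dots,n\}$. Put
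$$G(S)=\frac1q\sum_{i\in\mathbb Z_q}J(S^{(i)}).$$
Then $G$ is admissible and invariant under adding a constant to all elements. Its average over the orderings of $\mathbb Z_q$ is at most $\rho+\varepsilon$, while $G(1,\dots,q)\ge1-\varepsilon$.

Write $G(S)=\sum_{Q\le S}w(Q)$. The coefficients $w$ are unique, so they have the same invariance as $G$. Set $w=0$ on sequences with repetitions. Below, constants in $O(\cdot)$ depend only on $G$, and $N$ is taken large after all other parameters are fixed.

*Step 2: hidden labels.* Let $q$ divide $N=|\Omega|$, and let $\ell:\Omega\to\mathbb Z_q$ use every label $N/q$ times. Choose independently one uniform representative of each label. Let $G_\ell(S)$ be the expected value of $G$ on the sequence of labels of the representatives that occur in $S$. This function is admissible, and
$$G_\ell(S)=\sum_{U\le S}(q/N)^{|U|}\,w(\ell(U)). \tag{12}$$
Its first differences are $O(1/N)$ and its second differences are $O(1/N^2)$.

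Let $\bar G$ be the average of $G_\ell$ over all such $\ell$. It is admissible. On a sequence of length $N$ it equals the average of $G$ over all orderings, so $\bar G\le\rho+\varepsilon$ everywhere. Put $H=G_\ell-\bar G$.

For $b\in\mathbb Z_q$ and $-N\le i\le|S|$, define
$$d_{b,i}(S)=\frac1N\sum_{1\le h\le i}\Big(\mathbb 1[\ell(S_h)=b]-\frac1q\Big),\qquad D(S)=\max_{b,i}d_{b,i}(S)\ge0 .$$
Since $\sum_bd_{b,i}=0$, we have $|d_{b,i}|\le qD$. For fixed $S$ and uniformly random $\ell$, Hoeffding's inequality for sampling without replacement [18] gives
$$\Pr[D(S)>x]\le qNe^{-2x^2N}\qquad(x>0). \tag{13}$$

We claim that, uniformly in $S$ and $\ell$,
$$|H(S)|=O\big(D(S)+o(1)\big),\qquad|\Delta_\sigma H(S)|=O\big((D(S)+o(1))/N\big). \tag{14}$$
Expand $w$ in characters of $\mathbb Z_q^k$ for each $k\le q$, and let $\zeta$ be a primitive $q$-th root of unity. By (12), $G_\ell(S)$ is a term independent of $\ell$ plus a fixed linear combination of sums
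$$N^{-k}\sum_{h_1<\dots<h_k}\ \prod_{i=1}^k\zeta^{r_i\ell(S_{h_i})},\qquad (r_1,\dots,r_k)\ne0 .$$
Invariance of $w$ forces $\sum_ir_i=0$ in $\mathbb Z_q$, so at least two of the $r_i$ are nonzero.

Fix all indices except one with $r_i\ne0$. That index ranges over an interval, and the sum over it is $O(ND(S))$. Hence the displayed expression is $O(D(S))$. Applying $\Delta_\sigma$ pins one index to the position of $\sigma$. Another index with $r_i\neq0$ remains free, so the result is $O(D(S)/N)$. Averaging these two estimates over $\ell$ and using (13) gives the $o(1)$ terms for $\bar G$. This proves (14).

*Step 3: a smooth version of $D$.* Put $x_j=2^{-j}$, and choose $j_0$ with $3x_{j_0}\le1/(2q)$. For $j\ge j_0$, let
$$\theta=4j2^j,\qquad P(S)=\frac1N\sum_{b,i}e^{\theta d_{b,i}(S)},\qquad D_j=\frac{\ln P}\theta .$$
The maximum defining $D$ is attained at some $i\ge0$, and $d_{b,i}$ changes by at most $1/N$ when $i$ changes by one. So at least $N/\theta$ of the $d_{b,i}$ are at least $D-1/\theta$, and
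$$\frac{e^{\theta D}}{e\theta}\le P\le3q\,e^{\theta D}.$$
Both $\ln(e\theta)$ and $\ln(3q)$ are at most $2j$. Hence $|D_j-D|\le x_j/2$.

Attach each term of $P$ with $i\ge1$ to the element $S_i$. Deleting $\sigma$ removes $q$ terms, each of size $O(\theta P/N)$. It multiplies every other term by a factor $1+O(\theta/N)$, and this factor does not depend on whether another element $\tau$ has been deleted. Thus $\Delta_\sigma P=O(\theta P/N)$ and $\Delta_{\sigma\tau}P=O(\theta^2P/N^2)$. Taylor's formula gives
$$\Delta_\sigma D_j=O(1/N),\qquad\Delta_{\sigma\tau}D_j=O\big(j/(x_jN^2)\big). \tag{15}$$

*Step 4: a cutoff.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\eta>0$. Since the harmonic series diverges, there are $j_1$ and weights $0\le\omega_j\le\eta/j$, for $j_0\le j\le j_1$, with sum one. Define
$$\psi_j=\chi(D_j/x_j)\,\chi(H/x_j^2),\qquad\psi=\sum_j\omega_j\psi_j,\qquad R=\max\{D,\sqrt{|H|}\}.$$
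Then $\psi_j=1$ if $R\le x_j/2$, and $\psi_j=0$ if $R\ge3x_j$.

Fix $S$, $\sigma$ and $\tau$. Deleting one or both of these elements changes $R$ by $o(1)$. So $\psi_j$ is unaffected by these deletions unless $x_j/4\le R(S)\le4x_j$, and this holds for at most five values of $j$.

For such a $j$, on the sequences involved, $H=O(x_j^2)$. Its first differences are $O(x_j/N)$ by (14), and its second differences are $O(1/N^2)$. With (15) and Taylor's formula, it follows that $\psi_j$ has first differences $O(1/(x_jN))$ and second differences $O(j/(x_jN)^2)$. The product rule now gives
$$\Delta_\sigma(\psi_jH)=\psi_j(S)\Delta_\sigma H+O(1/N),\qquad \Delta_{\sigma\tau}(\psi_jH)=\psi_j(S)\Delta_{\sigma\tau}H+O(j/N^2).$$
For all other $j$, these identities hold without the error terms.

Sum them with the weights $\omega_j$. Each first or second difference of $G_\ell-\psi H$ is then a convex combination of the corresponding differences of $G_\ell$ and $\bar G$, up to an error $O(\eta/N)$ or $O(\eta/N^2)$, respectively. Choose $\eta$ so that these errors are at most $\varepsilon/N$ and $\varepsilon/N^2$.

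With $s=|S|/N$, the function $3s-s^2$ has first differences at least $1/N$ and second differences equal to $-2/N^2$. Therefore
$$J_\ell=G_\ell-\psi H+\varepsilon(3s-s^2)$$
is admissible.

*Step 5: indistinguishability.* A sequence listing all of $\Omega$ by increasing label has $D\ge1/(2q)$, and hence $\psi=0$. Its value is $G(1,\dots,q)+2\varepsilon\ge1$.

On the other hand, fix any $S$ and choose $\ell$ at random. By (13) and (14), with probability $1-e^{-c'N}$ or more we have $R(S)\le x_{j_1}/2$, where $c'>0$ does not depend on $S$ or $N$. In that case $\psi(S)=1$ and
$$J_\ell(S)=\bar G(S)+\varepsilon(3s-s^2)\le\rho+3\varepsilon .$$

Fix the random choices of the algorithm and run it on $\bar G+\varepsilon(3s-s^2)$, which does not depend on $\ell$. Take $c=c'/2$. By a union bound, with probability $1-o(1)$ this function agrees with $J_\ell$ on all queries and on the output. The run on $J_\ell$ is then identical, and its ratio to the optimum is at most $\rho+3\varepsilon$. In the remaining cases the ratio is at most one.

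Averaging over the random choices, we find an $\ell$ for which the expected ratio is at most $\rho+4\varepsilon$. □

## 8. Conclusions

We extended the maximization of monotonic submodular sequence functions from fully extendable sets to sequences of distinct items in free order. For every length bound, the shuffled greedy algorithm exceeds $1/2$ by an absolute constant, and it keeps the guarantee of [1] on fully extendable instances. For complete rankings, the optimal factor is exactly the shuffle constant $\rho$, and $0.5001<\rho<1-1/e$. Some loss from $1-1/e$ is therefore unavoidable once full extendability is dropped.

Two questions remain open. The first is the numerical value of $\rho$: the constants in Theorem 2 have not been optimized, and Theorem 3 gives no explicit margin. The second is whether the factor $\rho$ can also be achieved when $T<|\Omega|$.
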